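# Optimal ratcheting of dividend payout over a finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize expected discounted dividends until ruin or a fixed horizon, whichever comes first, when the surplus is a drifted Brownian motion and the payout rate may never be reduced. The rate is capped by a constant not exceeding the income rate, and surplus left at the horizon earns nothing. The Hamilton–Jacobi–Bellman (HJB) equation is a parabolic variational inequality in three variables. We prove that the value function solves it classically, and we construct an optimal feedback strategy. Below an explicit critical horizon, one pays at the maximum rate. Above it, the strategy is governed by a single continuous free surface that is strictly increasing in the payout rate. This surface need not be monotone in the horizon. We prove that monotonicity fails when the cap equals the income rate and the discount rate is small. The structure is obtained instead from a sign-change argument in a moving frame and a gradient estimate. An appendix proves that the perpetual value function is concave in the surplus, which Guan and Xu left open.

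**Keywords.** Dividend ratcheting; finite horizon; parabolic variational inequality; free surface.

**Mathematics Subject Classification.** 35R35; 35K85; 91G50; 93E20.

## 1. Introduction

The optimal dividend problem of De Finetti [6] weighs early payments against early ruin. Companies are reluctant to cut dividends, which suggests the *ratcheting* constraint that the payout rate be non-decreasing. Dybvig [7] introduced this constraint for consumption. Albrecher, Azcue and Muler [1, 2] studied it for dividends, using viscosity solutions and approximation by finitely many rates. Guan and Xu [11] solved the Brownian problem with a cap not exceeding the income rate. They showed that the rate is raised along a smooth, strictly increasing curve. Their method has since been extended to drawdown constraints [10] and to capital injection [12].

All these dividend results are for an infinite horizon. Without ratcheting, the finite-horizon problem was treated by Grandits [9] and by De Angelis and Ekström [5], who proved that the optimal barrier is monotone in time. Finite-horizon ratcheting and drawdown constraints have been studied for consumption with investment [4, 13], where homogeneity or duality removes one variable. No such reduction is available here. To our knowledge, the finite-horizon dividend ratcheting problem has not been solved.

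This paper solves it for the model of [11], with no terminal payment. We obtain a classical solution of the HJB equation, a continuous free surface strictly increasing in the rate, and an optimal strategy (Theorems 3.1–3.3). We also prove that the surface can fail to be monotone in the horizon (Theorem 4.1). We do not claim that the surface is differentiable, and we do not treat caps above the income rate.

From [11] we take the obstacle problem for the derivative of the value in the rate. From [2, 11] we take the discretization of the rate. The central difficulty is to prove that the waiting regions for different rates are nested. In [11] this follows by integrating an ordinary differential equation. In the parabolic case the same integration leaves a time derivative of unknown sign, and Theorem 4.1 shows that this obstruction is real.

We use two other devices. First, we compare the values at neighboring rates in a moving frame. In that frame they satisfy the same equation, and their corrected difference changes sign at most once. This is an argument of Sturm's type; see [3]. Second, we use that fact to prove a gradient estimate, which turns the solution at one rate into an explicit supersolution at the next.

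Section 2 formulates the problem and settles the boundary case and a simple case. Section 3 states the main results and derives the optimal strategy. Section 4 examines the effect of the horizon. Section 5 constructs the solution, and Section 6 studies the free surface. The appendix concerns the perpetual problem.

## 2. The finite-horizon dividend ratcheting problem

Let $W$ be a standard Brownian motion with its augmented filtration. Fix $\mu,\sigma,r>0$ and a cap $\bar c\in(0,\mu]$. For $c\in[0,\bar c]$, let $\Pi_{[c,\bar c]}$ be the set of adapted, right-continuous, non-decreasing processes $C$ with values in $[c,\bar c]$. The surplus and the ruin time are
$$X_s=x+\int_0^s(\mu-C_{s'})\,ds'+\sigma W_s,\qquad \tau=\inf\{s\ge0: X_s\le0\}.$$
Throughout, $t$ is the time remaining to the horizon. The value function is
$$V(t,x,c)=\sup_{C\in\Pi_{[c,\bar c]}}\mathbb E\int_0^{\tau\wedge t}e^{-rs}C_s\,ds,\qquad (t,x,c)\in\mathcal Q:=[0,\infty)^2\times[0,\bar c].\tag{2.1}$$
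Put
$$\mathcal P_c=\partial_t-\tfrac12\sigma^2\partial_{xx}-(\mu-c)\partial_x+r.$$
Multiplying $x,\mu,c,\bar c$ and $V$ by $\sqrt2/\sigma$ reduces the problem to $\sigma^2=2$. **All proofs use this normalization.** The letters $K$ and $\kappa$ denote positive constants that may change from line to line, and $a^\pm=\max(\pm a,0)$.

### 2.1 The boundary case: $V(t,x,\bar c)$

Let $\bar m=\mu-\bar c$, and let $\bar\tau$ be the ruin time under the constant rate $\bar c$. Then
$$V(t,x,\bar c)=g(t,x):=\bar c\int_0^te^{-rs}\,\mathbb P(\bar\tau>s)\,ds,\qquad \mathcal P_{\bar c}\,g=\bar c.$$
Since $\bar m\ge0$, the survival probability is increasing and concave in $x$. Thus $g_x$ decreases in $x$. It increases in $t$ to $\bar c\gamma e^{-\gamma x}/r$, where $\gamma$ is the positive root of $\frac12\sigma^2\gamma^2-\bar m\gamma-r=0$. With $\mathcal N$ the standard normal distribution function,
$$g_x(t,0)=\bar c\int_0^te^{-rs}\Big[\frac{2}{\sigma\sqrt s}\,\mathcal N'\Big(\frac{\bar m\sqrt s}{\sigma}\Big)+\frac{2\bar m}{\sigma^2}\,\mathcal N\Big(\frac{\bar m\sqrt s}{\sigma}\Big)\Big]ds.\tag{2.2}$$
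Define the *critical horizon* $T^*=\inf\{t:g_x(t,0)>1\}\in(0,\infty]$. It is finite exactly when $\bar c\gamma>r$, that is, when $2\mu\bar c>\sigma^2r$.

### 2.2 The simple case: $t\le T^*$

**Theorem 2.1.** *If $t\le T^*$, then $V(t,x,c)=g(t,x)$ and $C\equiv\bar c$ is optimal.*

*Proof.* Up to time $T^*$ we have $\mathcal P_cg-c=(\bar c-c)(1-g_x)\ge0$. Itô's formula applied to $e^{-rs}g(t-s,X_s)$ gives $V\le g$, and the constant rate $\bar c$ attains $g$. ∎

From now on we assume $2\mu\bar c>\sigma^2r$.

## 3. The HJB equation and the optimal strategy in the complicated case

The HJB equation of (2.1) is
$$\begin{cases}\min\{\mathcal P_cv-c,\,-v_c\}=0,& t,x>0,\ c\in[0,\bar c],\\ v(0,x,c)=v(t,0,c)=0,\quad v(t,x,\bar c)=g(t,x).\end{cases}\tag{3.1}$$
The associated obstacle problem for $u=-v_c$ is
$$\min\{\mathcal P_cu-(v_x-1),\,u\}=0,\qquad u(0,x,c)=u(t,0,c)=0.\tag{3.2}$$

**Theorem 3.1.** *There is a function $v$ on $\mathcal Q$ with the following properties.*

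1. *$v$, $v_x$ and $v_c$ are bounded and continuous on $\mathcal Q$. The derivatives $v_t$ and $v_{xx}$ are bounded and continuous where $t,x>0$.*
2. *$v$ satisfies (3.1) pointwise, and $g_t\le v_t\le\bar ce^{-rt}$.*
3. *For each $c$, the function $u=-v_c$ solves (3.2) in $W^{2,1}_{q,\rm loc}$ for all $q<\infty$.*

**Theorem 3.2.** *There is a bounded continuous function $\mathcal X(t,c)$ on $[0,\infty)\times[0,\bar c]$, zero for $t\le T^*$ and positive for $t>T^*$, with the following properties.*

1. *For $x>0$, we have $v_c(t,x,c)<0$ if and only if $x<\mathcal X(t,c)$.*
2. *If $t>T^*$ and $x\ge\mathcal X(t,c)$, then $v_x(t,x,c)<1$.*
3. *For each compact interval in $(T^*,\infty)$ there is $\kappa>0$ such that, for all $t$ in that interval,*
$$\mathcal X(t,c')-\mathcal X(t,c)\ge\kappa(c'-c),\qquad 0\le c<c'\le\bar c.$$

Define the inverse of the free surface by
$$\mathfrak C(t,x)=\max\{c\in[0,\bar c]:\mathcal X(t,c)\le x\},\qquad\max\emptyset=0.$$
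By Theorem 3.2, $\mathfrak C$ is continuous for $x>0$. On each set $[0,T]\times[\varepsilon,\infty)$ it is Lipschitz in $x$, uniformly in $t$. In Section 6.3 we also prove
$$\mathcal P_cv-c=(\mathfrak C-c)^+(1-v_x).\tag{3.3}$$

### 3.1 Optimal dividend ratcheting strategy

**Theorem 3.3.** *We have $V=v$. For $x>0$, the system*
$$X^*_s=x+\int_0^s(\mu-C^*_{s'})\,ds'+\sigma W_s,\qquad C^*_s=c\vee\max_{s'\le s}\mathfrak C(t-s',X^*_{s'})$$
*has a unique strong solution up to ruin or the horizon, and $C^*$ is optimal for (2.1). After a possible jump at time zero, $C^*$ is continuous until ruin or the horizon.*

*Proof.* Take $C\in\Pi_{[c,\bar c]}$. Apply Itô's formula to $e^{-rs}v(t-s,X_s,C_s)$, stopped when $X$ or $t-s$ reaches $\varepsilon$. We have $\mathcal P_cv\ge c$ and $v_c\le0$, and $v_x$ is bounded. Letting $\varepsilon\downarrow0$ gives $v\ge V$.

In the system, replace $\mathfrak C(\cdot,X^*)$ by $\mathfrak C(\cdot,X^*\vee\varepsilon)$. The drift is then bounded and Lipschitz in the supremum norm of the path, so Picard iteration gives a unique strong solution. These solutions are consistent until they reach $\varepsilon$. As $\varepsilon\downarrow0$ they define $X^*$ up to ruin or the horizon, after which we put $C^*=\bar c$. Continuity of $C^*$ follows from that of $\mathfrak C$.

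Since $C^*_s\ge\mathfrak C(t-s,X^*_s)$, the right side of (3.3) vanishes along the path. The initial jump takes place in $\{v_c=0\}$. Afterwards $C^*$ increases only when $X^*_s\ge\mathcal X(t-s,C^*_s)$, and there $v_c=0$ as well. So every inequality in the first paragraph becomes an equality. ∎

## 4. The effect of the horizon

One might expect a company with a longer remaining life to require a larger surplus before raising its dividend. This is false in general.

**Theorem 4.1.** *There is an absolute constant $K_0$ with the following property. If $\bar c=\mu\ge K_0\sigma\sqrt r$ and $c=\mu-\sigma\sqrt{r/2}$, then $\mathcal X(t',c)<\mathcal X(t,c)$ for some $T^*<t<t'$.*

*Proof.* Rescale time and space so that $\sigma^2=2$ and $r=1$. Then $c=\mu-1$, and $\mu$ is large. Put
$$\Lambda=\log\mu,\quad \beta=\tfrac{1+\sqrt5}2,\quad A=\mu^{1/\beta},\quad t_1=\Lambda^{3/2},\quad t_2=\Lambda^{10}.$$
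Constants in this proof do not depend on $\mu$. Suppose that $\xi(t):=\mathcal X(t,c)$ is non-decreasing, with limit $a$. Unless stated otherwise, $v$ and $u$ are taken at the rate $c$.

**Step 1: the size of $\xi$.** At the rate $\bar c$, the source in (3.2) is at most $\mu e^{-x}-1$, and $u\le\mu$. Let $b=2\Lambda+4$. Then $\frac12(\cosh((b-x)^+)-1)$ is a supersolution on $x\ge\Lambda+1$. Hence $\mathcal X\le b$ everywhere.

The time-independent solutions of $\mathcal P_c\phi=c$ with $\phi(0)=0$ are
$$\phi_\alpha=c(1-e^{-\beta x})+\alpha(e^{x/\beta}-e^{-\beta x}).$$
The value $v$ dominates that of the constant rate $c$. By the analogue of (2.2), $v_x(t,0)\ge c\beta-2\mu e^{-t}$ for $t\ge1$. Choose $\alpha$ with $\phi_\alpha'(0)=v_x(t,0)$. On $(0,\xi(t))$, the difference $d=v-\phi_\alpha$ has zero Cauchy data and satisfies $d''+d'-d=v_t\ge0$. So $v_x\ge\phi_\alpha'$ there. For $t\ge t_1$ we have $\phi_\alpha'>1$ on $[0,\Lambda/\beta]$. Theorem 3.2(2) then gives $e^{\xi(t)}\ge A$.

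As $t\to\infty$, $v$ converges in $C^1[0,a]$ to some $\phi_\alpha\le\mu$ with $\alpha\ge0$. For $G=e^{\beta x}-e^{-x/\beta}$, (3.2) gives
$$\frac d{dt}\int Gu\,dx=\int_0^{\xi(t)}G\,(v_x-1)\,dx.$$
Since $\int Gu$ is bounded, $\int_0^aG(\phi_\alpha'-1)=0$. If $e^{\beta a}\ge100\mu$, then $\phi_\alpha(a)\le\mu$ gives $\alpha e^{a/\beta}\le1.1$. In that case $\phi_\alpha'-1\le2\mu e^{-\beta x}-0.3$ on $[0,a]$, so $e^{\beta a}\le K\mu a$. In either case,
$$A\le e^{\xi(t)}\le e^a\le K\Lambda A,\qquad t\ge t_1.\tag{4.1}$$

**Step 2: bounds on $p=e^tv_t/\mu$.** We have $0\le p\le1$. Also $p_t=p_{xx}+p_x$ for $0<x<\xi(t)$, and $p(t,0)=0$. The boundary gradient estimate gives $p_x(t,0)\le K$ for $t\ge t_1$. From $v_t\ge g_t$ we get
$$1-p\le e^{-x^2/4t}.\tag{4.2}$$
Truncating the optimal strategy shows that $p(t,x)$ is at most its probability of surviving until $t$. The optimal surplus has non-negative drift, so it leaves $(0,b)$ in mean time at most $b^2/2$. Once it reaches $b$, its drift is zero. Therefore
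$$p\le b^2/t+Kb/\sqrt t\le K\Lambda^{-4},\qquad x\le b,\ t\ge t_2/2.\tag{4.3}$$

**Step 3: a monotone quantity.** Put $h=e^x-1$ and $\omega(\xi,y)=e^y\int_y^\xi(1-e^{-x})\,dx$. Define
$$\Phi=\int hu\,dx,\qquad\Psi=e^t\Phi'/\mu,\qquad P(t)=\int_0^{\xi(t)}\omega(\xi(t),y)\,p(t,y)\,dy.$$
By (3.2), $\Phi'+\Phi=\int_0^{\xi(t)}h(v_x-1)\,dx$. The integrand is negative at the upper limit, and that limit is non-decreasing. So the upper right Dini derivative of $\Psi$ is at most
$$I(t):=h(\xi(t))\,p(t,\xi(t))-\int_0^{\xi(t)}h'p\,dx.$$

Next, multiply $e^xp_x=p_x(t,0)+\int_0^xe^yp_t\,dy$ by $1-e^{-x}$ and integrate in $x$. The weight $\omega$ increases in $\xi$, and $p\ge0$. It follows that the lower right Dini derivative of $P$ is at least $I(t)-Ka$ for $t\ge t_1$. Hence
$$(P-\Psi)(t_2)\ge(P-\Psi)(t_1)-Kat_2.\tag{4.4}$$

**Step 4: an estimate of $\Psi$.** Let $\|f\|^2=\int_0^ae^xf^2\,dx$. For small $\eta>0$, let $\psi$ and $\bar p$ be $e^t/\mu$ times the forward difference quotients in $t$, with step $\eta$, of $u$ and $v$. By (3.2),
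$$(\psi_t-\psi_{xx}-\psi_x)\psi\le\bar p_x\psi.$$
The function $\psi$ vanishes at $t=0$, $x=0$ and $x=a$. Integration by parts gives $\|\psi\|\le2\|\psi_x\|$ and then, for $j=0,1$,
$$\frac d{dt}\|\psi\|^2\le-\frac14\|\psi\|^2+9\|\bar p-j\|^2.$$
Integrate, use the Cauchy–Schwarz inequality, and let $\eta\downarrow0$. This yields
$$\Psi(t)^2\le Ke^a\Big(\sup_{t/2\le s\le t}\|p(s,\cdot)-j\|^2+e^{a-t/8}\Big).$$

At $t_1$ take $j=1$. By (4.1) and (4.2), $|\Psi(t_1)|\le Ke^{a-\kappa\sqrt\Lambda}=o(A)$ as $\mu\to\infty$, while $P(t_1)\ge\kappa A$. At $t_2$ take $j=0$. By (4.1) and (4.3), $|\Psi(t_2)|+P(t_2)\le K\Lambda^{-4}e^a=o(A)$. Since $at_2=o(A)$, this contradicts (4.4) for large $\mu$. ∎

## 5. Solvability of the HJB equations (3.1) and (3.2)

We use the standard theory of the parabolic obstacle problem and the standard linear estimates; see [8, 14]. For bounded $f$, the problem $\min\{\mathcal P_cw-f,w\}=0$ with zero initial and boundary data has a unique bounded solution. It belongs to $W^{2,1}_{q,\rm loc}$ up to the boundary for all $q<\infty$, so $w$ and $w_x$ are Hölder continuous. It has the following further properties.

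- $\mathcal P_cw=f\mathbf 1_{\{w>0\}}$ almost everywhere.
- $w>0$ at interior points where $f$ is continuous and positive.
- $w$ lies below every bounded non-negative supersolution.
- Changing $f$ by at most $\eta$ changes $w$ by at most $\eta/r$.

### 5.1 A regime switching approximation system

For a large integer $I$ and $0\le i\le I$, put
$$\delta=\frac{\bar c}{I+1},\qquad c_i=(I-i)\delta,\qquad m_i=\mu-c_i\ge\delta,\qquad\mathcal P_i=\mathcal P_{c_i}.$$
Let $v_0$ be the value of the constant rate $c_0$. For $i\ge1$, let $v_i$ solve
$$\min\{\mathcal P_iv_i-c_i,\ v_i-v_{i-1}\}=0\tag{5.1}$$
with zero initial and boundary data. By the optimal stopping representation of (5.1), $v_i$ is the value of (2.1) with rates restricted to $\{c_i,\dots,c_0\}$. Put
$$n_i=\partial_xv_i-1,\qquad u_i=\frac{v_i-v_{i-1}}\delta,\qquad\Omega_i=\{u_i>0\},\qquad\Omega_0=(0,\infty)^2.$$
Let $\tau_0$ be the ruin time when no dividends are paid, and set $\pi(t,x)=\mathbb E[e^{-r(\tau_0\wedge t)}]-e^{-rt}$. This function is continuous, and positive for $t>0$.

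**Lemma 5.1.** *The functions $v_i$, $\partial_tv_i$, $n_i$ and $\partial_xn_i$ are bounded uniformly in $i$ and $\delta$, and*
$$0<\partial_tv_0\le\partial_tv_i\le c_0e^{-rt},\qquad\partial_xn_i\le\mu n_i^--\delta-c_0\pi\qquad\text{a.e.}\tag{5.2}$$
*There is a continuous function $Y_i(t)\ge0$ such that $n_i>0$ for $x<Y_i(t)$ and $n_i<0$ for $x>Y_i(t)$. Moreover, $n_i^+$ is non-increasing in $x$, and $n_i(t,0)$ is non-decreasing in $t$.*

*Proof.* Extending a strategy by the rate $c_0$ gives the lower bound on $\partial_tv_i$, and truncating a strategy gives the upper bound. Also, $v_i$ is non-decreasing in $x$, and
$$rv_i\le c_0\big(1-\mathbb E[e^{-r(\tau_0\wedge t)}]\big).$$
In particular $v_i\le Kx$.

At each point, let $j\le i$ be the least index with $v_j=v_i$. Then $\mathcal P_jv_i=c_j$ almost everywhere, which reads
$$\partial_xn_i+m_jn_i=-(\mu-\partial_tv_i-rv_i).\tag{5.3}$$
This gives the second inequality in (5.2). That inequality implies the monotonicity of $n_i^+$ and, since $v_i$ is bounded, the existence and continuity of $Y_i$. Thus $-1\le n_i\le n_i(t,0)^+\le K$, and (5.3) bounds $\partial_xn_i$. Finally, $n_i(t,0)$ is non-decreasing because $\partial_tv_i\ge0$ and $v_i(t,0)=0$. ∎

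The main step is the following nesting property.

**Proposition 5.2.** *For all small $\delta$ and $1\le i\le I$:*

(a) *$\Omega_i\subset\Omega_{i-1}$, and $\min\{\mathcal P_iu_i-n_{i-1},u_i\}=0$.*

(b) *Each time section of $\Omega_i$ is empty or is an interval with left endpoint $0$.*

Part (a) is immediate for $i=1$. Also $u_1\le K$, and $n_0\le-\frac12$ for large $x$. Comparison with $\frac14((L-x)^+)^2$ gives a constant $L$, independent of $\delta$, such that
$$u_1=0\quad\text{and}\quad n_0\le-\tfrac12\qquad\text{for }x\ge L.\tag{5.4}$$

### 5.2 Proof of Proposition 5.2

We argue by induction. Assume (a) up to $i$ and (b) up to $i-1$. In this subsection write
$$v=v_{i-1},\quad n=n_{i-1},\quad Y=Y_{i-1},\quad m=m_{i-1},\quad u=u_i,\quad\Omega=\Omega_i,$$
$$m_+=m+\delta,\qquad\mathcal P_+=\mathcal P_i,\qquad\lambda=\frac m2+\frac\delta4\le m.$$
We take $\delta$ so small that $\mu\delta\,n\le r$. By Lemma 5.1 this choice does not depend on $i$.

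We have $\{n>0,\,x>0\}\subset\Omega\subset\Omega_{i-1}$. In $\Omega$, the functions $u$ and $n$ are smooth, and
$$\mathcal P_+u=n,\qquad\mathcal P_+n=-r-\delta n_x.\tag{5.5}$$
At points outside $\Omega$ with $x>0$, we have $u=u_x=0$ and $n_i=n\le0$. Let $t^*$ be the last time at which $Y=0$. Then $u=0$ for $t\le t^*$, and $Y>0$ for $t>t^*$.

For $t>t^*$, let $\phi$ be the stationary solution with the same Cauchy data as $v(t,\cdot)$:
$$\phi''+m\phi'-r\phi+c_{i-1}=0,\qquad\phi(0)=0,\quad\phi'(0)=v_x(t,0).$$

**Lemma 5.3.** *The function $\phi'-1$ has a first positive zero $\zeta(t)$. This zero is simple, $\zeta(t)<Y(t)$, and $n\ge\phi'-1$ on $[0,Y(t)]$. Moreover, $\zeta$ is smooth and non-decreasing for $t>t^*$.*

*Proof.* On $(0,Y)$, the difference $d=v-\phi$ satisfies $d''+md'-rd=v_t>0$, with zero Cauchy data. So $d'>0$ on $(0,Y]$, and $\phi'(Y)<1<\phi'(0)$.

The function $\psi=\phi'-1$ solves $\psi''+m\psi'=r(1+\psi)$. A double zero would make $\psi$ non-negative everywhere, so the first zero is simple. Finally, $\phi'$ increases with $v_x(t,0)$, which is smooth and non-decreasing in $t$. ∎

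Set $\zeta=0$ for $t\le t^*$. Then $\zeta$ is continuous, because $\zeta\le Y$.

The second lemma compares $v_i$ with $v_{i-1}$ in a moving frame. Fix $t_1>0$ and put $\theta=t_1-t$. For $0\le t\le t_1$ and $x\ge\delta\theta$, define
$$S(t,x)=\frac{v_i(t,x)-v(t,x-\delta\theta)}\delta-\frac{e^{r\theta}-1}r=u(t,x)+\frac1\delta\int_{x-\delta\theta}^xn(t,y)\,dy-\chi(\theta).\tag{5.6}$$
Here $\chi(\theta)=(e^{r\theta}-1)/r-\theta$, which is positive for $\theta>0$. The shift absorbs the difference between the two drifts:
$$\delta\,\mathcal P_+S=(\mathcal P_iv_i-c_i)(t,x)-(\mathcal P_{i-1}v-c_{i-1})(t,x-\delta\theta).\tag{5.7}$$
By the induction hypothesis, $S$ is smooth and $\mathcal P_+S=0$ in $\Omega\cap\{x>\delta\theta\}$.

**Lemma 5.4.** *If $t_0<t_1$, there are no points $x'<x''$ with $S(t_0,x')<0<S(t_0,x'')$.*

*Proof.* Suppose there are such points. We work in the convex set $D=\{0\le t\le t_0,\ x\ge\delta\theta\}$, whose left edge is $\Gamma=\{x=\delta\theta\}$.

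If $S(t,x)>0$, then (5.6) gives $u(t,x)>0$ or $n(t,x-\delta\theta)>0$. In either case,
$$(t,y)\in\Omega_{i-1}\qquad\text{for all }0<y\le x-\delta\theta.\tag{5.8}$$
By (5.4), the set $\{S>0\}$ is bounded. It does not meet $\{t=0\}$.

Let $U$ be the component of $\{S>0\}$ in $D$ that contains $(t_0,x'')$. We claim that $U$ meets $\Gamma$. Otherwise $S$ attains its maximum over $U$ at a point with $x>\delta\theta$, and $S_x=0$ there. If $u>0$ at that point, then $0=\mathcal P_+S\ge rS>0$. If $u=0$ there, then $\delta S_x=n(t,x)-n(t,x-\delta\theta)<0$. Both are impossible.

On $\Gamma$, the inequality $S>0$ means
$$\frac{v_i(t,\delta\theta)}{\delta\theta}>\frac{e^{r\theta}-1}{r\theta}.$$
The right side exceeds $1$ and decreases as $t$ increases. The ratio $v_i(t,x)/x$ is non-decreasing in $t$. If it exceeds $1$, it cannot decrease when $x$ is decreased, because $n_i^+$ is non-increasing. So positivity on $\Gamma$ persists forward in time. Hence $U$ contains the top point of $\Gamma$.

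Join that point to $(t_0,x'')$ by a simple polygonal path in $U$, lying in $\{t<t_0\}$ except for its endpoints. Together with a segment of $\{t=t_0\}$, the path bounds a domain $G\subset D$. Each point of $G$ has a point of the path to its right at the same time. By (5.8), the second term in (5.7) vanishes in $G$, so $\mathcal P_+S\ge0$ there. Since $S>0$ on the path, the minimum principle gives $S\ge0$ on $\overline G$. This contradicts $S(t_0,x')<0$. ∎

We now state the gradient estimate. Let $N_*$ solve
$$N_*''=mN_*'+rN_*+r,\qquad N_*(0)=N_*'(0)=0.$$
It is positive and increasing on $(0,\infty)$. With $y=\zeta(t)-x$, put
$$\ell(y)=\frac{e^{\delta y/2}-1}\delta,\qquad k(y)=\int_0^{y^+}\ell'(s)N_*(s)\,ds.$$

**Lemma 5.5.** *Everywhere,*
$$J:=u_x+\lambda u-\ell(y)\,n^++k(y)\le0.$$

*Proof.* **Preliminary identities.** The function $N(y)=\phi'(\zeta-y)-1$ solves the same equation as $N_*$, with $N(0)=0<N'(0)$. So for $0\le y\le\zeta$,
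$$n\ge N\ge N_*,\qquad k\le\ell N_*.\tag{5.9}$$
We have $2\ell'=1+\delta\ell$ and $m_+-\delta/2=2\lambda$. In $\Omega$, (5.5) gives
$$\mathcal P_+(\ell n)=-r\ell+n_x+\lambda(1+\delta\ell)n+\zeta'\ell'n.\tag{5.10}$$
The function $k$ is $C^2$, and for $y\ge0$,
$$-k''+m_+k'+rk=-r\ell+\lambda\delta k.\tag{5.11}$$
Indeed, both sides vanish at $y=0$, and their derivatives agree by the equation for $N_*$.

Put $\tilde J=u_x+\lambda u-\ell n+k$. Since $\ell<0$ wherever $n<0$, we have $\tilde J\le J$. By (5.10) and (5.11), in $\Omega$,
$$\mathcal P_+\tilde J=\begin{cases}-\lambda\delta(\ell n-k)-\zeta'\ell'(n-N_*),&y\ge0,\\ \ell\,(r-\lambda\delta n)-\zeta'\ell'n,&y\le0.\end{cases}$$
By (5.9) and the choice of $\delta$,
$$\mathcal P_+\tilde J\le0\qquad\text{in }\Omega\cap\{n\ge0\}.\tag{5.12}$$

The function $J$ is continuous, and it vanishes for $t\le t^*$ and for $x\ge L$. If the lemma fails, there is a point $(t_1,x_1)$ at which $e^{m_+x}J$ attains a maximum $M>0$ over $\{t\le t_1\}$. We shall use the following fact. If $f$ is $C^{1,2}$ and $e^{m_+x}f$ has a positive local maximum, backward in time, at an interior point, then $\mathcal P_+f\ge rf>0$ there.

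**Case 1: $x_1=0$.** Put $B=\ell N-k\ge0$. Apply (5.10) and (5.11) to $N(\zeta-x)$, with $\zeta$ frozen. This gives
$$-B''+m_+B'+rB=-N'+\lambda N+\lambda\delta B.$$
Hence $R:=B'-(m_+-\lambda)B-N$ satisfies
$$R(0)=0,\qquad R'=\lambda R+\big(r+\lambda(m-\lambda)\big)B,$$
so $R\ge0$. At $x=0$ we have $n=N(\zeta)$, $n_x=-N'(\zeta)$ and $u_{xx}=-m_+u_x-n$. Therefore
$$J_x+m_+J=\lambda J+R(\zeta)>0.$$
This is impossible at a maximum.

**Case 2: $0<x_1\le Y(t_1)$.** The point lies in $\Omega$. This is clear if $x_1<Y$, and at $x_1=Y$ it follows from $J=u_x+\lambda u>0$. At the point, $\tilde J=J$, so $e^{m_+x}\tilde J$ also has a positive maximum there. This contradicts (5.12).

**Case 3: $x_1>Y(t_1)$.** For $x\ge Y(t)$ we have $J=u_x+\lambda u$. Take $S$ from (5.6) with this $t_1$. Consider $H=S_x+\lambda S$ on the compact set
$$F=\{0\le t\le t_1,\ \ Y(t)+\delta\theta\le x\le L,\ \ S\ge0\}.$$
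By (5.6), $S\le u$ on $F$, and $F$ does not meet $\{t\le t^*\}$. We check the two kinds of boundary point.

- If $x=Y(t)+\delta\theta$, then $S_x=u_x+n(t,x)/\delta\le u_x$. So $H\le J$, and $e^{m_+x}H\le M$.
- If $x>Y(t)+\delta\theta$ and $S=0$, then $H=S_x\le0$. For $t<t_1$ this is Lemma 5.4. For $t=t_1$ it holds because $S=u\ge0$.

At $(t_1,x_1)$ we have $S=u>0$ and $e^{m_+x}H=M$. Thus $e^{m_+x}H$ attains its positive maximum over $F$ at some point with $S>0$ and $x>Y(t)+\delta\theta$. That point lies in $\Omega$, so $\mathcal P_+H=0$ there. This is a contradiction. ∎

**Completion of the induction.** We know that $u>0$ on $(0,Y)$. By Lemma 5.5, $u$ is non-increasing on $[Y,\infty)$. This proves (b) for $i$.

Let $i<I$, and let $\hat u$ solve $\min\{\mathcal P_{i+1}\hat u-n_i,\hat u\}=0$ with zero data. Put $E=e^{\delta(\zeta-x)/2}=1+\delta\ell$. The inequality $\tilde J\le0$ gives $u_x\le\ell n$, so $n_i=n+\delta u_x\le En$. In $\Omega$,
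$$\mathcal P_{i+1}(Eu)=E\Big[n+\frac\delta2\Big(\zeta'+m_{i+1}-\frac\delta2\Big)u\Big]\ge En\ge n_i.$$
Almost everywhere outside $\Omega$, we have $\mathcal P_{i+1}(Eu)=0\ge n_i$. Both $\hat u$ and $u$ vanish for $t\le t^*$. Comparing on $\{t\ge t^*+\eta\}$ and letting $\eta\downarrow0$ gives $\hat u\le Eu$. In particular $\{\hat u>0\}\subset\Omega_i$.

Now
$$\mathcal P_{i+1}(v_i+\delta\hat u)-c_{i+1}=(\mathcal P_iv_i-c_i)+\delta(\mathcal P_{i+1}\hat u-n_i).$$
Both terms on the right are non-negative, and both vanish on $\{\hat u>0\}$. By uniqueness in (5.1), $\hat u=u_{i+1}$. This proves (a) for $i+1$, together with
$$u_{i+1}\le e^{\delta(\zeta-x)/2}u_i.\tag{5.13}$$
The proof of Proposition 5.2 is complete. ∎

### 5.3 Passage to the limit

By Lemma 5.1, Proposition 5.2 and (5.4), the $u_i$ vanish for $x\ge L$. They are bounded in $W^{2,1}_q$ on unit time intervals, uniformly in $i$, $\delta$ and the interval.

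The function $u_{i+1}$ solves the obstacle problem for $\mathcal P_i$ with source $n_{i-1}+\delta\,\partial_x(u_i+u_{i+1})$. So $|u_{i+1}-u_i|\le K\delta$. Interpolate linearly in $c$ and let $\delta\to0$ along a subsequence. We obtain a function $u\ge0$, Lipschitz in $c$, with locally uniform convergence of $u_i$ and $\partial_xu_i$. Put
$$v=g+\int_c^{\bar c}u(t,x,s)\,ds,\qquad n=v_x-1.$$
Then $v_i\to v$ and $n_i\to n$ as $c_i\to c$, and $u$ solves (3.2) for every $c$. Since $t^*\to T^*$, we have $u=0$ for $t\le T^*$. The bounds of Lemma 5.1 persist, and
$$g_t\le v_t\le\bar ce^{-rt},\qquad n_x\le\mu n^--\bar c\,\pi.\tag{5.14}$$

By (5.14), $n$ changes sign at a continuous level $Y(t,c)$. This level is positive exactly for $t>T^*$. In $\{n>0\}$ we have $\mathcal P_cv=c$, so Lemma 5.3 applies to $v(\cdot,\cdot,c)$. It defines $\zeta(t,c)\in(0,Y(t,c))$, smooth and non-decreasing in $t>T^*$. Because the zero is simple, $\zeta$ is continuous in $(t,c)$ and is the locally uniform limit of its discrete versions.

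For $t>T^*$, Lemma 5.5 and (5.13) give
$$u_x+\frac{\mu-c}2u+k\le\frac12(\zeta-x)n^+,\tag{5.15}$$
$$u(t,x,c)\le u(t,x,c')\exp\Big(\frac12\int_c^{c'}(\zeta(t,s)-x)\,ds\Big),\qquad c<c'.\tag{5.16}$$
Here $k=\frac12\int_0^{(\zeta-x)^+}N_*$, with $m=\mu-c$ in the equation for $N_*$.

## 6. Properties of the dividend ratcheting free surface

Define $\mathcal X(t,c)=\sup\{x:u(t,x,c)>0\}$, with $\sup\emptyset=0$. We have $u>0$ on $(0,Y)$, and by (5.15) $u$ is non-increasing on $[Y,\infty)$. This proves claim 1 of Theorem 3.2 and gives $Y\le\mathcal X\le L$. By (5.16), $\mathcal X$ is non-decreasing in $c$.

Formula (3.3) rests on this monotonicity, and we record its almost everywhere form now. By (3.2),
$$\partial_c(\mathcal P_cv-c)=n-\mathcal P_cu=n\mathbf 1_{\{u=0\}}.$$
For fixed $t$ and $x>0$, the rates with $u=0$ form an interval starting at $0$, possibly empty. On that interval $n$ does not depend on the rate. Integrating from $c$ to $\bar c$ gives (3.3) for almost every $(t,x)$. In particular,
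$$\mathcal P_cv=c\qquad\text{in }\{u>0\}.\tag{6.1}$$

### 6.1 On the continuity of the free surface

**Lemma 6.1.** *For $t>T^*$ we have $\mathcal X(t,c)>Y(t,c)$. Hence claim 2 of Theorem 3.2 holds.*

*Proof.* Fix $c$ and $t_0>T^*$, and let $Y_0=Y(t_0,c)$. Near $(t_0,Y_0)$ we have $x-\zeta\ge\kappa$. By (5.14), we also have $n\ge\kappa(Y-x)$ there for $x\le Y$. Integrating (5.15) gives $u\ge\kappa(Y-x)^2$ for such $x$.

Since $v_t$ and $v_{xx}$ are bounded, $n$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$. So for some fixed $K_1$ and all small $\rho$, we have $Y(t_0-\rho^2,c)\ge Y_0-K_1\rho$. It follows that
$$u(t_0-\rho^2,x,c)\ge\kappa\rho^2\qquad\text{for }(K_1+1)\rho\le Y_0-x\le(K_1+2)\rho.$$
In the rectangle $(t_0-\rho^2,t_0]\times\{|x-Y_0|<(K_1+3)\rho\}$ we have $u\ge0$ and $\mathcal P_cu\ge n\ge-K\rho$. Comparison with the linear equation and parabolic scaling give $u(t_0,Y_0,c)\ge\kappa\rho^2-K\rho^3$. This is positive for small $\rho$. ∎

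**Proposition 6.2.** *The function $\mathcal X$ is continuous.*

*Proof.* It is lower semicontinuous because $u$ is continuous. For upper semicontinuity, fix $t_0\ge T^*$, $c_0$ and $x_0>\mathcal X(t_0,c_0)$. Choose $0<\rho\le1/\mu$ with $x_0-2\rho>\mathcal X(t_0,c_0)$.

We claim that $u(s,x_0-\rho,c_0)=0$ for some $s<t_0$ arbitrarily close to $t_0$. This is clear if $t_0=T^*$. If $t_0>T^*$ and the claim fails, then $u>0$ in a rectangle $(t_0-\eta,t_0)\times(0,x_0-\rho)$. By (3.2) and (6.1), both $v_x$ and $u-tv_x+1/r$ solve $\mathcal P_{c_0}f=0$ there. Hence $u(t_0,\cdot,c_0)$ is real analytic on $(0,x_0-\rho)$. But it is positive near $0$ and vanishes on $(x_0-2\rho,x_0-\rho)$, a contradiction.

For $|x-x_0|\le\rho$ and $(t,c)$ near $(t_0,c_0)$, we have $n\le-\nu$ and $u\le\nu\rho^2/8$ for some $\nu>0$. Fix $s$ from the claim, close enough to $t_0$. Let $(t',c')$ be so close to $(t_0,c_0)$ that $u(s,x,c')\le\nu(t'-s)/2$ for $|x-x_0|\le\rho$. Then
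$$\frac\nu2(t'-t)+\frac\nu8(x-x_0)^2$$
is a non-negative supersolution of (3.2) on $[s,t']\times[x_0-\rho,x_0+\rho]$. It dominates $u(\cdot,\cdot,c')$ on the parabolic boundary. So $u(t',x_0,c')=0$, that is, $\mathcal X(t',c')\le x_0$. ∎

### 6.2 On the strict monotonicity in the payout rate

**Proposition 6.3.** *Claim 3 of Theorem 3.2 holds.*

*Proof.* Fix $T^*<t_*<T$. Choose $\eta>0$ such that $\eta(1+T)\le Y-\zeta$ on $[t_*,T]\times[0,\bar c]$. Put
$$\Theta=k+\frac\eta2(u+n^-).$$
We have $k>0$ at $x=0$ and $n^->0$ for $x>Y$. By Lemma 6.1, $u>0$ for $0<x\le Y$. Compactness and (5.4) therefore give $\Theta\ge\Theta_0>0$ for $t_*\le t\le T$ and all $x$ and $c$.

Let $c'=c+\delta$, where $\delta>0$ is now an arbitrary small number. For $\varepsilon>0$, put $x'=x+\delta\varepsilon(t-t_*)$ and
$$\bar u(t,x)=\exp\Big(\frac\delta2\big(\zeta(t,c')+\eta t-x'\big)\Big)\,u(t,x',c').$$
By (5.16) and the continuity of $\zeta$, we have $\bar u(t_*,\cdot)\ge u(t_*,\cdot,c)$ for small $\delta$.

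In the following formulas, functions without arguments are evaluated at $(t,x',c')$, and all error terms are uniform. Since $n_c=-u_x$,
$$n(t,x,c)=n+\delta u_x+O(\delta\varepsilon)+o(\delta).$$
Where $u>0$, the computation that led to (5.13) gives
$$\mathcal P_c\bar u\ge n+\frac\delta2(\zeta+\eta t-x')n+\frac{\delta\eta}2u-K\delta\varepsilon-K\delta^2.$$
Subtracting and using (5.15), we get
$$\frac{\mathcal P_c\bar u-n(t,x,c)}\delta\ge k+\frac12(x'-\zeta-\eta t)n^-+\frac\eta2u-K\varepsilon-o(1)\ge\Theta_0-K\varepsilon-o(1).$$
This is positive if we fix $\varepsilon$ small and then take $\delta$ small.

Where $u=0$ and $x>0$, we have $k=0$, so $n\le-2\Theta_0/\eta$. Hence $\mathcal P_c\bar u=0\ge n(t,x,c)$ almost everywhere on that set.

Thus $\bar u$ is a supersolution, and $u(t,x,c)\le\bar u(t,x)$. This gives
$$\mathcal X(t,c')-\mathcal X(t,c)\ge\varepsilon(t-t_*)(c'-c)$$
whenever $c'-c$ is small. Subdividing the interval of rates extends it to all $c<c'$. ∎

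This completes the proof of Theorem 3.2.

### 6.3 Proof of Theorem 3.1

It remains to prove that $v_t$ and $v_{xx}$ are continuous and that (3.1) holds pointwise. By Theorem 3.2, the right side of (3.3) is continuous and locally Lipschitz in $x$ for $t,x>0$, uniformly in $c$. Differentiating (3.3) in $x$ shows that $\mathcal P_cn$ is locally bounded. So $v_{xx}=n_x$ is locally Hölder continuous in $(t,x)$, uniformly in $c$. Since $n$ is jointly continuous, so is $v_{xx}$. By (3.3), $v_t$ is jointly continuous too, and (3.3) holds pointwise.

The right side of (3.3) is non-negative, because $v_x\le1$ where $u=0$. It vanishes where $u>0$. This is (3.1). ∎

## Appendix. Concavity in the perpetual problem

Guan and Xu observed numerically that the perpetual value function is concave in $x$, and noted that they could not prove it [11, Section 3].

**Theorem A.1.** *For $0<\bar c\le\mu$, the infinite-horizon value function is strictly concave in $x$.*

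*Proof.* If $2\mu\bar c\le\sigma^2r$, the value is $\bar c(1-e^{-\gamma x})/r$. Otherwise, let $v$, $u=-v_c$ and $\mathcal X(c)$ now denote the perpetual objects, and put $w=v_{cc}$. We use these results from [11, Sections 3 and 6]:

- $\mathcal X$ is smooth and strictly increasing, and $u=0$ for $x\ge\mathcal X(c)$.
- On $\{x\le\mathcal X(c)\}$, all $x$-derivatives of $v$, $u$ and $w$ are continuous, and $\mathcal P_cv=c$, $\mathcal P_cu=v_x-1$, $\mathcal P_cw=2u_x$.
- Both $u$ and $w$ vanish at $x=0$ and at $x=\mathcal X(c)$.
- At $x=\mathcal X(c)$, we have $u_x=0$, $u_{xx}>0$ and $\mathcal X'=w_x/u_{xx}$.

Let $f=-v_{xx}$ and $F(c)=f(\mathcal X(c),c)$. Then $F(\bar c)>0$. Suppose that $F$ has a zero, and let $c$ be the largest one, so that $F'(c)\ge0$. Write
$$a=\mathcal X(c),\quad m=\mu-c,\quad b=u_x(0,c)\ge0,\quad f_0=f(0,c)=mv_x(0,c)+c>0.$$
Let $z=(r+m^2/4)^{1/2}$ and
$$\varphi=e^{-mx/2}\,\frac{\sinh z(a-x)}{\sinh za},\qquad D=-\varphi_x(a)=\frac{e^{-ma/2}z}{\sinh za}.$$
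A subscript $r$ denotes differentiation in $r$ with $a$ fixed. Solving the boundary value problems for $f$, $u_x$ and $w$ gives
$$f=f_0\varphi,\qquad u_x=b\varphi+f_0\varphi_r,\qquad w=-2b\varphi_r-f_0\varphi_{rr}.$$
Put $\lambda_j=z^2+j^2\pi^2/a^2$. At $x=a$, the product formula for $\sinh$ yields
$$u_{xx}F'=u_{xx}^2+f_xw_x=D^2\big(b^2-f_0^2(\log D)_{rr}\big)=D^2\Big(b^2-f_0^2\sum_{j\ge1}\lambda_j^{-2}\Big).$$

On the other hand, $\int_0^ae^{mx/2}u_x\,dx\le0$, because $u\ge0$ vanishes at both ends and $m\ge0$. Also
$$\int_0^ae^{mx/2}\varphi\,dx=\frac{\tanh(za/2)}z=\frac4a\sum_{j\text{ odd}}\lambda_j^{-1}.$$
Hence $b\sum_{j\text{ odd}}\lambda_j^{-1}\le f_0\sum_{j\text{ odd}}\lambda_j^{-2}$, and so $b\le f_0/\lambda_1$. This gives $F'(c)<0$, a contradiction. Thus $F>0$.

The maximum principle now gives $f>0$ on $[0,\mathcal X(c)]$. For $\mathcal X(c)<x<\mathcal X(\bar c)$, we have $v_{xx}(x,c)=-F(\mathcal X^{-1}(x))<0$. For $x\ge\mathcal X(\bar c)$, the value equals $\bar c(1-e^{-\gamma x})/r$. Since $v_x$ is continuous, the theorem follows. ∎
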